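# Thompson Sampling with Approximation Oracles: The Exact Ratio for Budgeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Thompson Sampling (TS) achieves when its offline problem can only be approximated. In Influence Maximization semi-bandits with linear generalization of edge weights, TS with the greedy oracle does not inherit the ratio $1-1/e\approx0.632$. Its worst-case long-run ratio is exactly
$$\rho^*=1-e^{-1}-e^{-3/2}\approx0.409,$$
for every fixed number of samples per round. Over all $\eta$-approximation oracles, the worst-case ratio is exactly $\eta^2$. With $O(\log m)$ samples per round, the regret at these ratios is $\tilde O(dn\sqrt{mT})$ on a network with $n$ nodes, $m$ edges and $d$ features. The loss can be removed by changing the oracle alone: a polynomial-time oracle based on concave maximization gives the same regret at ratio $1-1/e$.

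## 1 Introduction

In a stochastic bandit problem, an agent repeatedly picks an action whose reward depends on unknown parameters, and she learns only from the actions she picks. When there are exponentially many actions, she hands a parameter estimate to an offline *oracle* and plays what it returns. Upper Confidence Bound (UCB) methods hand over an estimate that is almost always optimistic, so they inherit the oracle's approximation ratio. TS hands over a random sample, which is optimistic only part of the time. The frequentist analyses of linear TS (Agrawal and Goyal 2013; Abeille and Lazaric 2017) and of its oversampled variant (Oh and Iyengar 2019) compensate by requiring an exact oracle.

Influence Maximization (IM) asks for seed users who start the largest cascade in a social network. It is NP-hard, and the greedy algorithm is a $(1-1/e)$-approximation (Kempe, Kleinberg and Tardos 2003). Wen et al. (2017) introduced IM semi-bandits in which edge weights are linear in known features, and proved a scaled regret of $\tilde O(dnm\sqrt T)$ for a UCB method. The analysis of Liu et al. (2023) improves this to $\tilde O(dn\sqrt{mT})$.

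Wang, Yang, Xu and Truong (2020) added node costs and a budget. TS was the best method in their experiments, but they found that its analysis breaks down with an approximation oracle. They analyzed instead a cumulative oversampling method, which carries all past samples forward. They also asserted, without proof, that a constant number of samples per round cannot guarantee small regret.

The existing evidence on this question is mixed. Wang and Chen (2018) built an artificial oracle with which TS has linear regret. Kong et al. (2021) and Perrault (2022) then proved logarithmic regret for the greedy oracle, and the latter result covers IM. These results suggest that natural oracles are safe. They assume a separate, independent belief for each edge, however, and their constants can be exponentially large. We know of no earlier frequentist guarantee, at any ratio, for TS in IM with linear generalization.

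**Our contribution.** We identify an offline property of an oracle, its *transfer ratio*, and prove that TS attains it. We then give matching lower bounds for greedy and for general oracles.

| Oracle | Offline ratio | Worst-case long-run ratio of TS |
|---|---|---|
| Arbitrary | $\eta$ | exactly $\eta^2$ |
| Greedy | $1-1/e$ | exactly $1-e^{-1}-e^{-3/2}$ |
| Concave (Section 3) | $1-1/e$ | at least $1-1/e$ |

The lower bounds hold on fixed instances for all time. So linear generalization changes the outcome for greedy, and the assertion of Wang et al. is true for their own oracle. The last row shows that it is not true for every oracle. We also determine how many samples are needed, up to constant factors. Polynomial regret takes $\Theta(\log m)$ samples per round. With greedy, $\sqrt T$ approximation regret at any ratio in $(\rho^*,1-1/e]$ takes $\Theta(\log T)$ samples on a fixed network.

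## 2 Budgeted IM Semi-Bandits

We use the model of Wang et al. (2020). A directed graph $(\mathcal V,\mathcal E)$ has $n$ nodes and $m$ edges. Under weights $w\in[0,1]^{\mathcal E}$, each edge $a$ is independently *live* with probability $w(a)$. The spread $f(S,w)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone in both arguments and submodular in $S$. For a random set $X$, the notation $f(X,w)$ includes the expectation over $X$.

Node $i$ has cost $c(i)>0$, and the budget per round is $b>0$. Define
$$\mathrm{OPT}(w)=\max\{f(X,w):X\text{ a random set},\ \mathbb E\,c(X)\le b\}.$$

**Problem 1.** The true weights are $\bar w(a)=x_a^\top\theta^*\in[0,1]$. The features $x_a\in\mathbb R^d$ are known, $\|x_a\|\le1$, and $\|\theta^*\|\le D$. In each round $t$, the agent seeds a set $S_t$ of expected cost at most $b$. She observes the state $y_t(a)\in\{0,1\}$ of every edge leaving a reached node. Call this set of edges $\mathcal E_t^o$. Her goal is to maximize total expected spread.

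Write $\mathrm{OPT}=\mathrm{OPT}(\bar w)$. By averaging over rounds, no campaign with total expected cost $bT$ earns more than $T\cdot\mathrm{OPT}$. The usual cardinality constraint corresponds to unit costs and an integer $b$.

## 3 Approximation Oracles

An *oracle* maps weights $w$ to a random set $\mathcal A(w)$ of expected cost at most $b$. It is an *$\eta$-oracle* if $f(\mathcal A(w),w)\ge\eta\,\mathrm{OPT}(w)$ for all $w$.

**GREEDY.** Starting from the empty set, repeatedly add the node with the largest marginal spread per unit cost. Add the first node that overshoots the budget with the probability that makes the expected cost $b$, and stop. This is the oracle of Wang et al. (2020). With unit costs and an integer budget, it is the standard greedy algorithm.

**CONCAVE($\varepsilon$).** Let $\mathcal P=\{z\in[0,1]^{\mathcal V}:\sum_ic(i)z_i\le b\}$.

1. Draw $\lceil64n^3/\varepsilon^2\rceil$ live-edge graphs. In each, let $R_j$ be the set of nodes that can reach node $j$.
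2. Find $z\in\mathcal P$ maximizing the sample average of $\sum_j\big(1-\exp(-\sum_{i\in R_j}z_i)\big)$ to within $\varepsilon/4$.
3. Seed each node $i$ independently with probability $1-e^{-z_i}$.

The objective is concave, so this takes time polynomial in $n$ and $1/\varepsilon$. The method is the convex rounding that Dughmi, Roughgarden and Yan (2011) developed for truthful auctions. We put it to a new use.

The following property concerns two runs of an oracle. Suppose the weights change from $u'$ to $u$ in a way that barely affects the answer $\mathcal A(u')$. The new answer should then still be good relative to the old optimum.

**Definition 1.** Let
$$\Delta(u,u')=\mathbb E\max_{X\subseteq\mathcal A(u')}|f(X,u)-f(X,u')|.$$
The oracle has *transfer ratio* $\rho\le1$ with *slack* $\varepsilon$ if, for all $u,u'$,
$$f(\mathcal A(u),u)\ge\rho\,\mathrm{OPT}(u')-\Delta(u,u')-\varepsilon.$$

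**Theorem 1** (proved in Appendix B).

(a) Every $\eta$-oracle has transfer ratio $\eta^2$ with slack $0$.

(b) GREEDY has transfer ratio $\rho^*$ with slack $0$.

(c) CONCAVE($\varepsilon$) has transfer ratio $1-1/e$ with slack $\varepsilon$.

## 4 Online Learning Algorithm

We study linear TS with $k$ samples per round, combined by an edgewise maximum. The case $k=1$ is ordinary TS. Let
$$\alpha_t=\sqrt{d\ln(1+tm/d)+4\ln t}+D.$$

**Algorithm TS($k$).** The inputs are an oracle $\mathcal A$ and scales $v_t>0$. Set $\mathbf M_0=I$ and $\mathbf B_0=0$. In round $t$:

1. Set $\theta_t=\mathbf M_{t-1}^{-1}\mathbf B_{t-1}$.
2. Draw $\tilde\theta_t^1,\dots,\tilde\theta_t^k$ independently from $\mathcal N(\theta_t,v_t^2\mathbf M_{t-1}^{-1})$.
3. Set $u_t(a)=\mathrm{Proj}_{[0,1]}\max_ix_a^\top\tilde\theta_t^i$ for every edge, and seed $S_t=\mathcal A(u_t)$.
4. Set $\mathbf M_t=\mathbf M_{t-1}+\sum_{a\in\mathcal E_t^o}x_ax_a^\top$ and $\mathbf B_t=\mathbf B_{t-1}+\sum_{a\in\mathcal E_t^o}x_ay_t(a)$.

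Let $F_t=f(\mathcal A(u_t),\bar w)$. The *approximation regret* at ratio $\rho$ is
$$R^\rho(T)=\sum_{t=1}^T\mathbb E\max\{0,\rho\,\mathrm{OPT}-F_t\}.$$
Good rounds cannot offset bad ones here, so the scaled regret of Wang et al. is at most $R^\rho(T)/\rho$. The *long-run ratio* on an instance is $\liminf_T\sum_{t\le T}\mathbb EF_t/(T\cdot\mathrm{OPT})$.

## 5 Regret Analysis

In this section $v_t=v\alpha_t$ for a constant $v\ge1$, and $T\ge8$. Put
$$\Gamma=d\ln(1+mT/d),\qquad\lambda=\sqrt{2\ln(8kmT)},\qquad\gamma=\alpha_T(1+v\lambda).$$

**Theorem 2.** Suppose the oracle has transfer ratio $\rho$ with slack $\varepsilon$.

(a) If $k\ge6\ln(4m)$, then
$$R^\rho(T)\le12n\gamma\sqrt{m\Gamma T}+\varepsilon T+3n.$$

(b) For every $k\ge1$,
$$R^\rho(T)\le\big(2nmv\alpha_T\sqrt d+27n\gamma\sqrt{m\Gamma}\big)\,T^{1-1/(d+2)}+\varepsilon T+3n.$$

(c) If $k\ge6\ln(4mT)$, then every $\eta$-oracle gives $R^\eta(T)\le12n\gamma\sqrt{m\Gamma T}+3n$.

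For $D=O(\sqrt d)$ and $\varepsilon\le1/T$, the bound in (a) is $\tilde O(dn\sqrt{mT})$. By Theorem 1, it holds at ratio $\rho^*$ with GREEDY and at ratio $1-1/e$ with CONCAVE($1/T$).

*Proof sketch (full proof in Appendix A).* The optimal seed set may never be played, so we cannot bound the error on it. We compare instead with an optimistic sample $u'$ that the algorithm could have drawn in the same round. Such samples have probability at least some $p$. Hence one of them has an answer $\mathcal A(u')$ whose uncertainty is at most $1/p$ times that of the set actually played, on average. The sample $u_t$ therefore nearly agrees with $u'$ on this answer. Definition 1 gives $f(\mathcal A(u_t),u_t)\ge\rho\,\mathrm{OPT}$ up to an error, and the errors are summed with a determinant potential. $\square$

The argument is not specific to IM. Consider a semi-bandit with $m$ items and any family of feasible sets of size at most $\kappa$. Chosen items return independent outcomes in $[0,1]$ with means $x_a^\top\theta^*$, and $f(S,w)=\sum_{a\in S}w(a)$. Run TS(1) with $u_t(a)=\max\{0,x_a^\top\tilde\theta^1_t\}$.

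**Corollary 1.** With any oracle that is an $\eta$-approximation on nonnegative weights, $R^{\eta^2}(T)\le12\kappa\gamma\sqrt{\Gamma T}+3\kappa$.

## 6 Hard Instances

The lower bounds allow any scales $0<v_t\le v\alpha_t$ with $v$ constant, so they also cover TS without variance inflation. All instances have unit costs, true weights in $\{0,1\}$, and features that are signed standard basis vectors.

**Theorem 3.**

(a) For every $k$ and $\epsilon>0$, there is an instance on which TS($k$) with GREEDY has $\mathbb EF_t\le(\rho^*+\epsilon)\mathrm{OPT}$ for all $t\ge2$, under any tie-breaking rule.

(b) For every $k$, $\epsilon>0$ and $\eta\in(0,1)$, there are an instance and an $\eta$-oracle with $\mathbb EF_t\le(\eta^2+\epsilon)\mathrm{OPT}$ for all $t\ge2$.

(c) For every $\rho>\rho^*$, there are an instance and $c>0$ such that TS($k$) with GREEDY has $R^\rho(T)\ge c^kT$ for all $k\ge1$ and $T\ge2$.

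(d) For every $\epsilon>0$, there are $c>0$ and instances with arbitrarily large $m$ with the following property. With an exact oracle and $k\le\frac14\log_2m$, we have $\mathbb EF_t\le\epsilon\,\mathrm{OPT}$ for $2\le t\le\exp(cm^{1/4})$.

*Proof sketch for (a) (full proof in Appendix C).* Two nodes tie for the first greedy pick. One starts a run worth about $(1-1/e)\mathrm{OPT}$, along which no optimal node ever has the largest gain. The other starts a run worth about $\rho^*\mathrm{OPT}$, along which optimal nodes would be picked if they looked good. We attach edges of true weight zero to both starting nodes. Their sampled weights are small and positive, and they break the tie toward the first run whenever the optimal nodes look good. The optimal nodes are thus never explored. They usually look bad, so TS usually plays the second run. $\square$

Theorems 1, 2(b) and 3(a, b) give our main result.

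**Corollary 2.** Fix $k\ge1$ and $v_t=v\alpha_t$ with $v\ge1$. The infimum over instances of the long-run ratio of TS($k$) with GREEDY is exactly $1-e^{-1}-e^{-3/2}$. The infimum over instances and $\eta$-oracles is exactly $\eta^2$.

These are worst-case statements. The instance in (a) uses an exact tie and exact evaluation of the spread, so it does not conflict with the good performance of TS in experiments.

## Appendix A: Regret Analysis of TS($k$)

### A.1 Definitions

Let $\mathcal H_{t-1}$ be the history before round $t$. Let $\sigma_t(a)=\|x_a\|_{\mathbf M_{t-1}^{-1}}\le1$, and define the event
$$\xi_t=\{\|\theta_t-\theta^*\|_{\mathbf M_{t-1}}\le\alpha_t\}.$$
A sample $\tilde\theta$ is *typical* if $|x_a^\top(\tilde\theta-\theta_t)|\le v\alpha_t\lambda\sigma_t(a)$ for all $a$. Weights $u$ are *close* if $|u(a)-\bar w(a)|\le\gamma\sigma_t(a)$ for all $a$. On $\xi_t$, if all $k$ samples are typical, then $u_t$ is close.

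Let $O(S)$ be the set of edges observed in a cascade from $S$ under $\bar w$. With the history fixed, define
$$\omega_t(S)=\mathbb E\min\Big\{1,\sum_{a\in O(S)}\sigma_t(a)^2\Big\},\qquad\omega_t[u]=\mathbb E\,\omega_t(\mathcal A(u)),$$
and $\bar\omega_t=\mathbb E\big[\omega_t[u_t]\mid\mathcal H_{t-1}\big]$. The function $\omega_t(S)$ is monotone in $S$.

### A.2 Preliminaries and concentration results

**Lemma 1.** $\mathbb P(\xi_t)\ge1-t^{-2}$. Given $\mathcal H_{t-1}$, all $k$ samples are typical with probability at least $1-1/(4T)$.

*Proof.* We use Theorem 2 of Abbasi-Yadkori et al. (2011). It applies to predictable features with conditionally 1-sub-Gaussian noise. With probability at least $1-\delta$, at all times, the ridge estimate satisfies
$$\|\hat\theta-\theta^*\|_{\mathbf M}\le\sqrt{\ln\det\mathbf M+2\ln(1/\delta)}+D.$$
Revealing each cascade one edge at a time puts us in this setting. Take $\delta=t^{-2}$ and use $\ln\det\mathbf M_{t-1}\le d\ln(1+tm/d)$. The second claim is the union bound $2km\,e^{-\lambda^2/2}=1/(4T)$. $\square$

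The next lemma is a truncated form of the smoothness bounds of Wen et al. (2017) and Wang and Chen (2017).

**Lemma 2.** Let $C_0=2n\gamma\sqrt m$.

(i) If $u$ is close and $X\subseteq S$, then $|f(X,u)-f(X,\bar w)|\le C_0\sqrt{\omega_t(S)}$.

(ii) If $u\ge\bar w-\zeta$ edgewise, with $\zeta\ge0$, then $\mathrm{OPT}(u)\ge\mathrm{OPT}-nm\zeta$.

*Proof.* Take independent uniform variables $Y_a$, and let $a$ be live under weights $w$ when $Y_a<w(a)$.

(i) Reveal the cascade from $X$ under $\bar w$ one edge at a time, as $a_1,a_2,\dots$. The two cascades reach the same nodes unless some $a_i$ has different states under $u$ and $\bar w$. Given the past, this has probability $\delta_i=|u(a_i)-\bar w(a_i)|$.

The event $\delta_1+\dots+\delta_i\le1$ is determined before $Y_{a_i}$ is revealed. So a disagreement occurs at such an index with probability at most $\mathbb E\min\{1,\sum_i\delta_i\}$. The same quantity bounds $\mathbb P(\sum_i\delta_i>1)$. Therefore
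$$|f(X,u)-f(X,\bar w)|\le2n\,\mathbb E\min\Big\{1,\gamma\sum_{a\in O(X)}\sigma_t(a)\Big\}\le C_0\sqrt{\omega_t(X)}.$$
The last step uses Cauchy–Schwarz, $\gamma\sqrt m\ge1$ and Jensen's inequality. Finally, $\omega_t(X)\le\omega_t(S)$.

(ii) With probability at least $1-m\zeta$, every edge live under $\bar w$ is live under $u$. $\square$

**Lemma 3.** $\sum_{t\le T}\mathbb E\,\bar\omega_t\le2\Gamma$.

*Proof.* Let $s_t=\sum_{a\in\mathcal E_t^o}\sigma_t(a)^2$, so that $\mathbb E\bar\omega_t=\mathbb E\min\{1,s_t\}$. We have $\det\mathbf M_t\ge(1+s_t)\det\mathbf M_{t-1}$ and $\min\{1,s_t\}\le2\ln(1+s_t)$. The sum is thus at most $2\,\mathbb E\ln\det\mathbf M_T\le2\Gamma$. $\square$

Comparing with an optimistic sample is the idea of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). In the next lemma, Definition 1 replaces their exact oracle.

**Lemma 4.** Let the oracle have transfer ratio $\rho$ with slack $\varepsilon$. Suppose that, for every $t\le T$ and every history in $\xi_t$, with conditional probability at least $p$ the weights $u_t$ are close and $\mathrm{OPT}(u_t)\ge\mathrm{OPT}-\psi$, where $\psi\ge0$. Then
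$$R^\rho(T)\le3C_0\sqrt{2\Gamma T/p}+(\psi+\varepsilon)T+3n.$$

*Proof.* Fix a history in $\xi_t$. Since $\omega_t[\cdot]\ge0$, some $u'$ in the event of the hypothesis has $\omega_t[u']\le\bar\omega_t/p$. If $u_t$ is close, apply Lemma 2(i) to both $u_t$ and $u'$. With Jensen's inequality, this gives
$$\Delta(u_t,u')\le2C_0\sqrt{\bar\omega_t/p}.$$
By Lemma 2(i) and Definition 1,
$$
\begin{aligned}
F_t&\ge f(\mathcal A(u_t),u_t)-C_0\sqrt{\omega_t[u_t]}\\
&\ge\rho\,\mathrm{OPT}-\psi-\varepsilon-2C_0\sqrt{\bar\omega_t/p}-C_0\sqrt{\omega_t[u_t]}.
\end{aligned}
$$
Rounds in which $\xi_t$ fails or $u_t$ is not close contribute at most $n(\pi^2/6+1/4)$, by Lemma 1. The square-root terms sum in expectation to at most $3C_0p^{-1/2}\sum_t\sqrt{\mathbb E\bar\omega_t}$. Cauchy–Schwarz and Lemma 3 finish the proof. $\square$

### A.3 Proof of Theorem 2

(a) On $\xi_t$, a sample satisfies $x_a^\top\tilde\theta\ge\bar w(a)$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>0.158$. Hence $u_t\ge\bar w$ except with probability $m(0.842)^k\le me^{-k/6}\le1/4$. By Lemma 1, we can apply Lemma 4 with $p=1/2$ and $\psi=0$.

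(b) Put $s=T^{-1/(d+2)}$ and $\zeta=2sv\alpha_T\sqrt d$. If $\zeta>1$, the claimed bound exceeds $nT$, so assume $\zeta\le1$. Define
$$z=\frac{\mathbf M_{t-1}^{1/2}(\tilde\theta_t^1-\theta_t)}{v\alpha_t},\qquad z^*=\frac{\mathbf M_{t-1}^{1/2}(\theta^*-\theta_t)}{v\alpha_t}.$$
Then $z$ is standard Gaussian, and $\|z^*\|\le1$ on $\xi_t$.

Suppose $\|z-z^*\|_\infty\le2s$. Then $\|z-z^*\|\le\zeta/(v\alpha_T)\le1$. So $\|z\|\le2\le\lambda$, and the first sample is typical. Also $|x_a^\top(\tilde\theta_t^1-\theta^*)|\le\zeta$ for all $a$, so $u_t\ge\bar w-\zeta$.

This cube has Gaussian measure at least $(4s)^d(2\pi)^{-d/2}e^{-2}\ge e^{-2}s^d$. Independently, the other samples are all typical with probability at least $3/4$. Use Lemma 2(ii), and apply Lemma 4 with $p=s^d/10$ and $\psi=nm\zeta$.

(c) As in (a), on $\xi_t$ we have $u_t\ge\bar w$ except with probability $1/(4T)$. When this holds and $u_t$ is close,
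$$F_t\ge\eta\,\mathrm{OPT}-C_0\sqrt{\omega_t[u_t]}.$$
The remaining rounds contribute at most $n(\pi^2/6+1/2)\le3n$. Sum as in Lemma 4. $\square$

### A.4 Proof of Corollary 1

Here $O(S)=S$. Since $\sigma_t\le1$, we have $\sum_{a\in S}\sigma_t(a)\le\kappa\sqrt{\omega_t(S)}$. So Lemma 2(i) holds with $C_0=\kappa\gamma$. Lemmas 1, 3 and 4 hold with $n$ replaced by $\kappa$, and the proof of Theorem 1(a) applies unchanged.

Let $S^*$ be optimal and let $x=\sum_{a\in S^*}x_a$. On $\xi_t$, with probability at least $0.158$,
$$\mathrm{OPT}(u_t)\ge x^\top\tilde\theta^1_t\ge x^\top\theta^*=\mathrm{OPT}.$$
Since $0.158-1/(4T)\ge1/8$, Lemma 4 applies with $p=1/8$ and $\psi=0$. $\square$

## Appendix B: Proofs of Offline Results

We prove Theorem 1, writing $\Delta=\Delta(u,u')$.

**(a)** The random set $\mathcal A(u')$ is feasible, so
$$f(\mathcal A(u),u)\ge\eta f(\mathcal A(u'),u)\ge\eta\big(\eta\,\mathrm{OPT}(u')-\Delta\big)\ge\eta^2\mathrm{OPT}(u')-\Delta.$$

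**(b)** For $x\in[0,1]$, let $X_x(w)$ be the output of GREEDY with budget $xb$. It equals $\mathcal V$ if that set is affordable. These sets are random prefixes of one greedy order, so they can be coupled with $X_x(w)\subseteq X_1(w)=\mathcal A(w)$. The function $h_w(x)=f(X_x(w),w)$ is continuous, nondecreasing and piecewise linear, with $h_w(0)=0$.

We use the standard differential form of the greedy analysis (Wolsey 1982; Wang et al. 2020). Let $S$ be the longest prefix of cost at most $yb$, and let $r$ be the largest marginal gain per unit cost at $S$. Take $r=0$ if $S=\mathcal V$. Except at finitely many $y$, we have $h_w'(y)=br$. By submodularity, every random set $X$ with $\mathbb Ec(X)\le xb$ satisfies
$$f(X,w)\le f(S,w)+xbr\le h_w(y)+x\,h_w'(y).\tag{1}$$

Taking $x=1$ and an optimal $X$ in (1), and integrating, gives $h_{u'}(x)\ge(1-e^{-x})\mathrm{OPT}(u')$ for all $x\in[0,1]$. Since $X_x(u')\subseteq\mathcal A(u')$,
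$$f(X_x(u'),u)\ge(1-e^{-x})\mathrm{OPT}(u')-\Delta.$$
Now apply (1) with $w=u$ and $X=X_x(u')$. The function $g=h_u+\Delta$ satisfies
$$g(y)+x\,g'(y)\ge(1-e^{-x})\,\mathrm{OPT}(u')\qquad\text{for all }x\in(0,1].\tag{2}$$

Let $\Lambda(y)=\sqrt{2y}$ for $y\le1/2$, and $\Lambda(y)=y+1/2$ for $y\ge1/2$. Choose $x=\min\{1,\Lambda(y)\}$, so that $\Lambda'(y)=1/x$. Multiplying (2) by $e^\Lambda\Lambda'$ gives
$$(e^\Lambda g)'\ge e^\Lambda\Lambda'\,\big(1-e^{-\min\{1,\Lambda\}}\big)\,\mathrm{OPT}(u').$$
Integrate over $[0,1]$ and use $g(0)\ge0$:
$$
\begin{aligned}
e^{3/2}g(1)&\ge\mathrm{OPT}(u')\int_0^{3/2}e^s\big(1-e^{-\min\{1,s\}}\big)\,ds\\
&=\big(e^{3/2}-e^{1/2}-1\big)\,\mathrm{OPT}(u').
\end{aligned}
$$
Thus $f(\mathcal A(u),u)=g(1)-\Delta\ge\rho^*\mathrm{OPT}(u')-\Delta$.

**(c)** Let $Y_z$ be the set drawn in step 3. It is feasible because $1-e^{-z_i}\le z_i$. Its spread is
$$J(z,w)=f(Y_z,w)=\sum_j\mathbb E\Big[1-\exp\Big(-\sum_{i\in R_j}z_i\Big)\Big].$$
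Let $z^*\in\mathcal P$ be the inclusion probabilities of an optimal random set $X$. For each set $R$, we have $\mathbb P(X\cap R\ne\emptyset)\le\min\{1,\sum_{i\in R}z_i^*\}$. Since $1-e^{-s}\ge(1-1/e)\min\{1,s\}$, it follows that
$$\max_{z\in\mathcal P}J(z,w)\ge(1-1/e)\,\mathrm{OPT}(w).$$

Let $N$ be the number of sampled graphs. By Hoeffding's maximal inequality, the expected largest error of the empirical spread over all $2^n$ sets is at most $n\sqrt{n/N}\le\varepsilon/8$. Each $J(z,w)$ is an average of spreads, so the same bound holds uniformly in $z$. Hence
$$f(\mathcal A(w),w)\ge\max_{z\in\mathcal P}J(z,w)-\varepsilon/2.$$
The set $\mathcal A(u')$ is a mixture of sets $Y_z$ with $z\in\mathcal P$. Therefore
$$
\begin{aligned}
f(\mathcal A(u),u)&\ge f(\mathcal A(u'),u)-\varepsilon/2\\
&\ge f(\mathcal A(u'),u')-\Delta-\varepsilon/2\\
&\ge(1-1/e)\,\mathrm{OPT}(u')-\Delta-\varepsilon.\qquad\square
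\end{aligned}
$$

## Appendix C: Proofs of the Lower Bounds

### C.1 A coverage instance with two greedy runs

The sets $g_i$ below form the classical tight example for greedy (Nemhauser, Wolsey and Fisher 1978). The sets $h_j$ form a second, worse greedy run on top of it.

**Lemma 5.** For every $\epsilon>0$, there are an integer $K\ge1/\epsilon$, a finite set $U$ with uniform probability measure $\mu$, and subsets $g_i,h_i,o_i$ for $1\le i\le K$, such that:

1. The $o_i$ partition $U$ into equal parts. The $g_i$ are disjoint, and so are the $h_i$. Both $\mu(g_i)$ and $\mu(h_i)$ decrease strictly from $1/K$ and exceed $1/(5K)$.
2. Every $h_j$ and $o_j$ has measure at most $\mu(g_i)$ outside $g_1\cup\dots\cup g_{i-1}$.
3. Every $g_i$ has measure at most $\mu(h_j)$ outside $h_1\cup\dots\cup h_{j-1}$.
4. $\mu(h_1\cup\dots\cup h_K)\le\rho^*+\epsilon$.

*Proof.* We first work in the unit square. Let $K\ge2$ and $q=1-1/K$. Let $g_i$ be the column
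$$g_i=\big[(i-1)/K,\ i/K\big)\times\big[0,\ q^{i-1}\big).$$
The columns form a staircase of area $1-q^K$, and each has height greater than $1/e$.

Set $y_0=1$. Let $h_j$ be the part of the staircase between heights $y_j$ and $y_{j-1}$, where $y_j$ is chosen so that $\mu(h_j)=y_{j-1}/K$. Such a $y_j\in(0,y_{j-1})$ exists, since the staircase has area more than $y_{j-1}/K$ below height $y_{j-1}$.

All the $y_j$ are rational, so the regions cut out by these sets have rational areas. Split each region into $K$ equal parts, and give one part to each $o_i$. The resulting system can be realized on a finite uniform set.

*Property 3.* Removing $h_1,\dots,h_{j-1}$ leaves each column with height at most $y_{j-1}$.

*Property 2.* The part of $o_j$ outside the first $i-1$ columns has measure exactly $q^{i-1}/K=\mu(g_i)$. For $h_j$, the case $i=1$ is immediate, so let $i\ge2$. Removing $g_1$ from $h_j$ leaves measure $y_j/K$, which suffices if $y_j\le q^{i-1}$. Otherwise $h_j$ lies above all the columns $g_i,\dots,g_K$, and nothing is left.

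*Property 4.* Let $\phi(y)=\min\{1,\ln(1/y)\}\ge1-y$. Since $\ln(1/q)\le1/(K-1)$, the staircase has width at least $q\phi(y)$ at height $y$. Hence
$$q(y_{j-1}-y_j)^2/2\le\mu(h_j)\le1/K,$$
so $y_{j-1}-y_j\le\tau$ with $\tau=\sqrt{2/(K-1)}$. It follows that
$$1=\sum_{j=1}^K\frac{\mu(h_j)}{y_{j-1}}\ge q\int_{y_K}^1\frac{\phi(y)}{y+\tau}\,dy.$$
As $K\to\infty$, we have $q\to1$ and $\tau\to0$. Also $\int_{e^{-3/2}}^1\phi(y)\,y^{-1}dy=1$. Therefore $\liminf_Ky_K\ge e^{-3/2}>1/5$. The staircase has area at least $\min\{y_K,1/e\}$ below height $y_K$, so
$$\mu\Big(\bigcup_jh_j\Big)\le1-q^K-\min\{y_K,1/e\}\le\rho^*+o(1).$$

For large $K$, this gives property 4 and the lower bound on $\mu(h_j)$. The rest of property 1 holds by construction. $\square$

### C.2 Gated networks

Let $L$ be a large integer. Put $W=L^2$, $d=L+2$ and $D=\sqrt{L+1}$. Index the coordinates by $0,\dots,L+1$, and let $\theta^*=(1,\dots,1,0)$. Our networks use four parts.

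- A *plain edge* has feature $\mathbf e_0$ and true weight 1.
- A *gate* is a path of $L$ edges with features $\mathbf e_1,\dots,\mathbf e_L$, all of true weight 1. Its interior nodes are its own.
- A *null edge* has feature $\mathbf e_{L+1}$ or $-\mathbf e_{L+1}$ and true weight 0.
- A *star* has a center and $W-1$ leaves, with plain edges in both directions between the center and each leaf. Stars are labeled *ordinary* or *special*.

Gates end at centers, and no edge leaves a star. Gates make optimism rare, as in the exponential lower bounds of Wang and Chen (2018) and Zhang and Combes (2021).

The pattern of connections is fixed before $L$ is chosen, so $m=\Theta(L^2)$. In each of our networks:

- every node reaches a star under the true weights;
- a plain edge outside a star joins a node with no incoming edges to a center;
- no ordinary star can be reached through a null edge.

Let $P$ be the number of gates, $N_o$ the number of ordinary stars, and $N_s$ the number of special stars.

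Sampled weights $u$ depend only on an edge's feature. Write $u_0$ for the weight of plain edges, and $u_+,u_-$ for the weights given to the two null features. Let $\pi$ be the product of the weights along a gate, and write $\pi_t$ for its value under $u_t$. Call $u$ *regular* if $u_++u_->0$ and $u_0\ge1-\delta$, where $\delta=1/(2N_o)$.

Let $\Phi(S)$ be the expected number of ordinary stars reached from $S$ when plain edges have weight 1 and gates have the weights $u$. Let $Q_t$ be the event that no gate edge is observed in rounds $2,\dots,t-1$.

**Lemma 6.** Fix the pattern, $v$ and $\epsilon>0$. Suppose the oracle always returns a nonempty set. For all sufficiently large $L$, the following hold for every $k$.

(i) For regular $u$ and all $S$, $\ -1\le f(S,u)/W-\Phi(S)\le N_s+1$.

(ii) With probability at least $1-\epsilon$, $u_t$ is regular for all $t\ge2$.

(iii) On $Q_t$,
$$\mathbb E[\pi_t\mid\mathcal H_{t-1}]\le\exp\Big(-\frac{2^{-k}L}{P+1}\Big),\qquad\mathbb P\big(\pi_t\le\tfrac1{10}\mid\mathcal H_{t-1}\big)\ge2^{-kL}.$$
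Given $\mathcal H_{t-1}$, the value $\pi_t$ is independent of whether $u_t$ is regular.

*Proof.* (i) There are $O(L)\le W$ nodes outside the stars, which gives the upper bound. For the lower bound, condition on the states of the gate edges. If an ordinary star is counted by $\Phi$, each of its nodes is reached by a path that needs at most two plain edges to be live. The loss in $f/W$ is thus at most $2\delta N_o=1$.

(ii) Outcomes are deterministic and $\mathbf M_t$ is diagonal. A coordinate among $0,\dots,L$ that has been observed $N$ times has estimate $N/(N+1)$ and sampling variance $v_t^2/(N+1)$.

Every round reveals at least $W$ plain edges. So for large $L$ and $t\ge2$, the estimate of coordinate 0 is at least $1-\delta/2$. The first sample then falls below $1-\delta$ in this coordinate with probability at most
$$\exp\Big(-\frac{\delta^2W(t-1)}{8v^2\alpha_t^2}\Big)\le\exp\big(-c\sqrt{Lt}\big).$$
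Here we used $\alpha_t^2=O(L\ln(Lt))$, and $c>0$ does not depend on $L$ or $t$. The sum over $t\ge2$ tends to 0 as $L\to\infty$. Finally, the last coordinate of the first sample is almost surely nonzero, so $u_++u_->0$.

(iii) On $Q_t$, each gate coordinate has been observed at most $P$ times, all in round 1. Its estimate is therefore at most $P/(P+1)$. With probability $2^{-k}$, all $k$ samples lie at or below the estimate in this coordinate. Given the history, the coordinates are independent. Hence
$$\mathbb E[\pi_t\mid\mathcal H_{t-1}]\le\big(1-2^{-k}/(P+1)\big)^L.$$
With probability at least $2^{-kL}$, we have $\pi_t\le(P/(P+1))^L$, which is at most $1/10$ for large $L$. Regularity depends only on coordinates $0$ and $L+1$. $\square$

### C.3 Proof of Theorem 3(a) and (c)

**The network.** Take the set system of Lemma 5. Replicate its elements so that $Z=|U|$ is a large multiple of $5K^2$, and put $\beta=Z/(5K^2)$. Add disjoint sets of new elements: a core $C$ of size $2Z/K$, and bonus sets $B_1,\dots,B_K,B_1',\dots,B_K'$, each of size $\beta$. Each element becomes an ordinary star. The following nodes are joined to the centers of the listed elements, for $1\le i\le K$.

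| Node | Elements | Joined by |
|---|---|---|
| $G_0$ | $C\cup B_1'\cup\dots\cup B_K'$ | plain edges |
| $H_0$ | $C\cup B_1\cup\dots\cup B_K$ | plain edges |
| $G_i$ | $g_i\cup B_i$ | plain edges |
| $H_i$ | $h_i\cup B_i'$ | plain edges |
| $O_i$ | $o_i$ | gates |

For each sign $\pm$, add two null edges with feature $\pm\mathbf e_{L+1}$:

- One goes from $G_0$ to a new node, which has gates to five new special stars.
- One goes from $H_0$ to the center of another new special star.

Thus $N_s=12$. The budget is $b=K+1$. Write $\mathbf G=\{G_0,\dots,G_K\}$ and $\mathbf H=\{H_0,\dots,H_K\}$.

**Claim.** If $Z$ and then $L$ are large enough, then for every regular $u$, GREEDY returns $\mathbf G$ or $\mathbf H$. It returns $\mathbf H$ whenever $\pi\le1/10$.

*Proof.* By Lemma 6(i), a node whose marginal gain in $\Phi$ exceeds another's by more than 14 also has the larger marginal gain in $f$. Nodes outside the table have $\Phi$-gain at most 1. Every other strict inequality between $\Phi$-gains below has a gap of at least $cZ$, where $c>0$ depends only on the set system of Lemma 5. So these inequalities decide the greedy choice for large $Z$.

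*First pick.* The nodes $G_0$ and $H_0$ have $\Phi$-value at least $2Z/K$, and all other nodes have at most $Z/K+\beta$. The two have the same number of plain edges to stars.

Let $s=1+(W-1)u_0$ be the spread of a center. Let $\ell\in[0,L-1]$ be the expected number of interior nodes reached along a gate from its start. Then, exactly,
$$f(\{G_0\},u)-f(\{H_0\},u)=(u_++u_-)\big(1+5\ell+5\pi s-s\big).$$
This is positive if $\pi\ge1/5$. It is negative if $\pi\le1/10$, because $s\ge W/2>10L$. So $H_0$ is picked whenever $\pi\le1/10$, and only if $\pi<1/5$.

*After $G_0,\dots,G_{i-1}$.* The node $G_i$ gains $Z\mu(g_i)+\beta$, and later $G$-nodes gain strictly less. The sets $B_j'$ are already covered. By property 2, each $H_j$ with $j\ge1$ and each $O_j$ gains at most $Z\mu(g_i)$. The node $H_0$ gains at most $K\beta=Z/(5K)<Z\mu(g_i)$. So $G_i$ is picked.

*After $H_0,\dots,H_{j-1}$.* The node $H_j$ gains $Z\mu(h_j)+\beta$, and later $H$-nodes gain strictly less. The sets $B_i$ are already covered. By property 3, each $G_i$ with $i\ge1$ gains at most $Z\mu(h_j)$. Since $\pi<1/5$, each $O_i$ gains at most $Z/(5K)<Z\mu(h_j)$. The same bound holds for $G_0$. So $H_j$ is picked. $\square$

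**Values.** Null edges are never live, so neither $\mathbf G$ nor $\mathbf H$ reveals a gate edge. Hence, if $u_t$ is regular for all $t\ge2$, every $Q_t$ holds.

The nodes $O_1,\dots,O_K$ show that $\mathrm{OPT}\ge WZ$. By property 4 and $K\ge1/\epsilon$,
$$
\begin{aligned}
f(\mathbf H,\bar w)&\le K+1+W\big(2Z/K+2K\beta+(\rho^*+\epsilon)Z\big)\\
&\le(\rho^*+4\epsilon)\,\mathrm{OPT}.
\end{aligned}
$$

**Part (a).** By the claim, Lemma 6 and Markov's inequality, for every $t\ge2$,
$$\mathbb P(S_t\ne\mathbf H)\le\epsilon+10\exp\big(-2^{-k}L/(P+1)\big).$$
This is at most $2\epsilon$ once $L$ is large in terms of $k$. Since always $F_t\le\mathrm{OPT}$, we get $\mathbb EF_t\le(\rho^*+6\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ proves (a).

**Part (c).** Choose $\epsilon\le1/2$ with $\rho^*+5\epsilon\le\rho$. Choose $L$ as required by Lemma 6 and the claim, which does not depend on $k$. For $t\ge2$, with probability at least $1-\epsilon$, the event $Q_t$ holds and $u_t$ is regular. Lemma 6(iii) then gives $\mathbb P(S_t=\mathbf H)\ge2^{-kL}/2$. Hence
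$$R^\rho(T)\ge\tfrac12\,\epsilon\,\mathrm{OPT}\cdot2^{-kL}(T-1),$$
which is at least $c^kT$ for a suitable $c>0$. $\square$

### C.4 Proof of Theorem 3(b) and (d)

In both parts $b=1$, and there are no null edges or special stars. By subadditivity, $\mathrm{OPT}(w)=\max_if(\{i\},w)$. Lemma 6(i) gives $|f/W-\Phi|\le1$ for regular weights.

**Part (b).** A node $O$ has gates to $Z$ stars. A node $G$ has plain edges to $Z_G=\lceil\eta(Z+1)\rceil+1$ other stars. A node $H$ has plain edges to $Z_H=\lceil\eta(Z_G+1)\rceil+1$ further stars. For large $Z$, we have $Z\ge Z_G\ge Z_H$.

The oracle returns $H$ if it is an $\eta$-approximation. Otherwise it returns $G$ if that is an $\eta$-approximation, and otherwise an optimal node. This is an $\eta$-oracle.

For regular $u$,
$$f(\{G\},u)\ge W(Z_G-1)\ge\eta W(Z+1)\ge\eta\,\mathrm{OPT}(u).$$
So the oracle returns $G$ or $H$, and no gate edge is observed. If also $\pi\le\eta$, then
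$$\eta\,\mathrm{OPT}(u)\le\eta W(Z_G+1)\le W(Z_H-1)\le f(\{H\},u),$$
and the oracle returns $H$.

As in part (a), for large $L$ we get $\mathbb P(S_t\ne\{H\})\le2\epsilon$ for all $t\ge2$. Finally, $f(\{H\},\bar w)/\mathrm{OPT}\le(Z_H+1)/Z$, which tends to $\eta^2$ as $Z\to\infty$. Rescaling $\epsilon$ proves (b).

**Part (d).** A node $O$ has gates to $Z=\lceil15/\epsilon\rceil$ stars, and a node $G$ has plain edges to four other stars. Suppose $u$ is regular and $\pi\le1/Z$. Then $G$ has spread at least $3W$, and every other node has spread at most $2W$. An exact oracle therefore returns $G$, which reveals no gate edge and has true spread at most $5W\le(\epsilon/3)\mathrm{OPT}$.

Apply Lemma 6 with $\epsilon/3$, and consider the first round after round 1 in which $G$ is not returned. The probability that this round is at most $t$ is bounded by
$$\epsilon/3+tZ\exp\big(-2^{-k}L/(Z+1)\big).$$
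Since $m=\Theta(L^2)$ and $2^k\le m^{1/4}$, we have $2^{-k}L=\Omega(m^{1/4})$. So for a small enough $c>0$ and all large $L$, the second term is at most $\epsilon/3$ whenever $t\le\exp(cm^{1/4})$. Thus $\mathbb EF_t\le\epsilon\,\mathrm{OPT}$ in all these rounds. $\square$
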